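\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\calz}{\mathcal{Z}}
\newcommand{\lres}{\backslash}
\newcommand{\dx}{\Delta x}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\new}[1]{{\em #1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title[A space-time max-plus finite element method]{A space-time max-plus finite element method for optimal control problems: optimal orders in the space step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Max-plus algebra, Hamilton-Jacobi equation, finite element method, state constraints, semiconvexity, Jackson kernel, complexity.}
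\subjclass[2020]{Primary 49L20; Secondary 65M60, 65M15, 65Y20}

\begin{document}

\begin{abstract}
We study a space-time variant of the max-plus finite element method of Akian, Gaubert and Lakhoua, for finite horizon deterministic optimal control problems with bounded Lipschitz data. The coefficients of the quadratic finite elements are determined by inequalities which link all the time steps, and whose unknowns are trigonometric polynomials. In place of the estimate $\delta+\dx/\delta$, where $\delta$ and $\dx$ are the time and space steps, we prove a sup-norm error of order $\delta+\dx$ when the state is constrained to a convex body and the value function is Lipschitz continuous. No semiconvexity is needed. The order becomes $\delta+(\dx)^2$ on compact sets when there is no state constraint, the rewards are semiconvex and the dynamics is $C^{1,1}$ in the state. Both powers of $\dx$ are optimal. If convex subproblems of fixed dimension have unit cost, a randomized version reaches the accuracy $\varepsilon$ in dimension $n$ at expected cost $\varepsilon^{-n-12}$ in the first case and $\varepsilon^{-n/2-9}$ in the second, up to logarithmic factors. The corresponding lower bounds are $\varepsilon^{-n}$ and $\varepsilon^{-n/2}$.
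\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the numerical solution of the problem
\begin{subequations}\label{problem}
\begin{equation}
\text{maximize }\int_0^T\ell(x(s),u(s))\,ds+\phi(x(T)),
\end{equation}
where the absolutely continuous state $x(\cdot)$ and the measurable control $u(\cdot)$ are subject to
\begin{equation}
\dot x(s)=f(x(s),u(s)),\quad x(0)=x,\quad x(s)\in X\subset\R^n,\quad u(s)\in U .
\end{equation}
\end{subequations}
The supremum obtained with horizon $t$ in place of $T$ is denoted by $v^t(x)$. We wish to approximate the \new{value function} $v^T$ in the sup-norm. The associated Hamilton-Jacobi equation is
\[
\partial_tv=H(x,\nabla v),\quad v^0=\phi,\qquad\text{where}\quad H(x,\xi)=\sup_{u\in U}\{\ell(x,u)+\xi\cdot f(x,u)\}.
\]

The Lax-Oleinik semigroup $S^t:\phi\mapsto v^t$ commutes with suprema and with the addition of constants. This \new{max-plus linearity}, which goes back to Maslov, was turned into a numerical method by Fleming and McEneaney~\cite{FM}, who approximate $v^t$ by a function $\max_i(w_i+\lambda_i)$ with prescribed $w_i$. In the \new{max-plus finite element method} of Akian, Gaubert and Lakhoua~\cite{AGL04,AGL05,AGL08}, the coefficients $\lambda_i$ are updated after each time step $\delta$ by a projection defined by test functions. The main theorem of~\cite{AGL05} gives an error of order
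\begin{equation}\label{old}
\delta+\frac{\dx}{\delta}
\end{equation}
for quadratic finite elements centered on a grid of size $\dx$. It assumes that $X$ is convex, that the data are bounded and Lipschitz continuous, that $v^t$ is Lipschitz continuous and semiconvex, and that the semigroup preserves the semiconvexity constant.

Lakhoua~\cite{Lak} lowered the second term of~\eqref{old} to $(\dx)^2/\delta$ for value functions which are both semiconvex and semiconcave; see the account in~\cite[Section~5]{AGLiu}. Gaubert, McEneaney and Qu~\cite{GMQ} showed that $p$ quadratic functions with a common Hessian cannot in general give an error of smaller order than $p^{-2/n}$. Under strong concavity assumptions, the adaptive method of Akian, Gaubert and Liu~\cite{AGLiu} has a much lower cost than methods on regular grids, but it computes the value function only near the optimal trajectories. For semi-Lagrangian schemes, bounds of order $\delta+\dx$ are studied in~\cite{dFN,AM}. The constant in~\cite{dFN} depends on a discrete Lipschitz constant of the computed controls, which is not known to stay bounded.

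The factor $1/\delta$ in the max-plus estimates arises because one projection error is paid at every step. We remove this factor by changing the way in which the coefficients are determined. We keep $O((\dx)^{-n})$ quadratic finite elements, but we take trigonometric polynomials as test functions, and we impose the dynamic programming inequalities on them at all time steps at once. For bounded Lipschitz data, and with no relation between the two steps, Theorem~\ref{th-main} gives an error of order
\begin{itemize}
\item $\delta+\dx$, if $X$ is a convex body and the value function is Lipschitz continuous;
\item $\delta+(\dx)^2$ on compact sets, if $X=\R^n$, the rewards are semiconvex and $f$ is $C^{1,1}$ with respect to $x$.
\end{itemize}
The first case contains the setting of~\cite{AGL05} with $X$ bounded. It dispenses with both semiconvexity assumptions, and the state constraint may be active. In neither case do we assume that $v$ is differentiable, that $H$ is smooth or strictly convex, or that the optimal controls are regular. The powers of $\dx$ cannot be improved by any other prescribed family of finite elements of the same size (Proposition~\ref{p-width}).

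Since the method is no longer a recursion in time, we also bound its cost. Count one unit for each convex subproblem of fixed dimension built from $H$, $\phi$ and $X$. Then a randomized version reaches the accuracy $\varepsilon$ at expected cost $\varepsilon^{-n-12}$ in the first case and $\varepsilon^{-n/2-9}$ in the second, up to logarithmic factors (Theorem~\ref{th-cost}). The coefficients $1$ and $1/2$ of $n$ are optimal (Proposition~\ref{p-query}). By comparison, the estimates~\eqref{old} and $\delta+(\dx)^2/\delta$ call for $\varepsilon^{-2n}$ and $\varepsilon^{-3n/2}$ finite elements. The gain concerns the growth of the exponent with the dimension, and we make no claim of practical efficiency. Our estimates apply to the modified method, and not to the original recursion of~\cite{AGL05}.

Several ingredients are known. Minimizing over supersolutions is the linear programming approach to optimal control~\cite{Vinter}. It is restricted to a finite dimensional space in~\cite{dFVR} and to polynomials in~\cite{LHPT}; see~\cite{KHJ,STL} for rates when the value function has a Lipschitz gradient. The smoothing of supersolutions of convex equations is familiar from the work of Krylov~\cite{Krylov}, and the inf-convolution from that of Lasry and Lions~\cite{LL}. The description of the semigroup by a max-plus linear operator on the coefficients comes from~\cite{FM}. The algorithm uses the smoothing of Nesterov~\cite{Nesterov}, in the spirit of Sherman's method for flows~\cite{Sherman}, and a discrete form of the superposition principle~\cite[Section~8.2]{AGS}.

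Section~\ref{prelim} collects facts on residuation and on Jackson kernels. The method is formulated in Section~\ref{method}, and the operators which replace the stiffness matrix are built in Section~\ref{smalltime}. Section~\ref{error} contains the convergence theorem, and Section~\ref{cost} the complexity bounds.

\section{Preliminaries on residuation and positive kernels}\label{prelim}

The Euclidean norm is denoted by $|\cdot|$. A function $F$ is \new{$C$-semiconvex} if $F+\frac C2|\cdot|^2$ is convex. It then has, at every $x\in\R^n$, a \new{subgradient}, that is, a vector $\zeta$ such that $F(x+z)\geq F(x)+\zeta\cdot z-\frac C2|z|^2$ for all $z$.

\subsection{Residuation}
Let $w_1,\dots,w_p$ and $v$ be real functions on a set $X_0$, and let $\lambda\in\R^p$. We set
\[
W_h\lambda=\max_{1\leq i\leq p}(w_i+\lambda_i),\qquad w_i\lres v=\inf_{x\in X_0}(v(x)-w_i(x)).
\]
The map $W_h$ is monotone, it commutes with the addition of constants, and
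\begin{equation}\label{resid}
W_h\lambda\leq v\iff\lambda_i\leq w_i\lres v\quad\text{for all }i.
\end{equation}

\subsection{Jackson kernels}
\new{Periodic} means $2\pi\Z^n$-periodic, and integrals over $Q=[-\pi,\pi)^n$ are taken for the normalized Lebesgue measure. Given integers $m,r\geq2$, we set
\[
\dx=1/m,\qquad D=rm,\qquad q=(2D+1)^n,\qquad\tau=nm4^{-r}.
\]
Let $\calz_h$ be the space of real trigonometric polynomials of degree at most $D$ in each variable. An element of $\calz_h$ is identified with its values on the set $\caln=Q\cap\frac{2\pi}{2D+1}\Z^n$ of the $q$ \new{nodes}. The generalized Jackson kernel~\cite{DL} is
\[
\rho(z)=\prod_{l=1}^n\rho_1(z_l),\qquad\rho_1(s)=\rho_1(0)\Big(\frac{\sin(ms/2)}{m\sin(s/2)}\Big)^{2r},
\]
where $\rho_1$ is normalized to have mean $1$. It is even, nonnegative, and belongs to $\calz_h$. For a bounded periodic Borel function $F$, we define two elements of $\calz_h$ by
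\[
JF(y)=\int_Q\rho(z)F(y+z)\,dz,\qquad J_hF(y)=\frac1q\sum_{\nu\in\caln}\rho(\nu-y)F(\nu).
\]

\begin{lem}\label{l-kernel}
\begin{enumerate}
\item[(i)] The operators $J$ and $J_h$ coincide on $\calz_h$. Each of $JF(y)$ and $J_hF(y)$ can be written $\E F(y+Y)$, for a random vector $Y\in Q$ whose law does not depend on $F$.
\item[(ii)] In both cases, $\|Y\|_\infty>10\dx$ with probability at most $\tau$, and $|\E Y|+\E|Y|^2\leq K(\dx)^2$, where $K$ depends only on $n$.
\item[(iii)] If $F$ is Lipschitz continuous, then $JF$ and $J_hF$ are at least $F-K\dx$. If $F$ is also semiconvex, they are at least $F-K(\dx)^2$. Here $K$ depends only on $n$ and on the corresponding constants of $F$.
\item[(iv)] If $\psi\in\calz_h$ and $|\psi|\leq M$ on $\R^n$, then
\[
|\psi(y+z)-\psi(y)-z\cdot\nabla\psi(y)|\leq\tfrac n2MD^2|z|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The mean over the nodes integrates exactly every trigonometric polynomial of degree at most $2D$ in each variable. Hence $J=J_h$ on $\calz_h$. In particular $J_h1=1$, and (i) follows.

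The modulus of $\sin(ms/2)/(m\sin(s/2))$ is at most $\pi/(m|s|)$ for $|s|\leq\pi$, and at least $2/\pi$ for $|s|\leq\pi/m$. Thus $\rho_1(0)\leq m(\pi/2)^{2r}$, and
\[
\rho_1(s)\leq m\Big(\frac5{m|s|}\Big)^{2r}\qquad\text{for }0<|s|\leq\pi .
\]
So $\rho_1(s)\leq m4^{-r}$ for $10/m<|s|\leq\pi$, which gives the first assertion of (ii). For the operator $J$, splitting the integral at $|s|=5/m$ and using $r\geq2$, we get $\E Y_l^2\leq(25+125/\pi)m^{-2}$. It follows that $\E(1-\cos Y_l)\leq33m^{-2}$, while $\E\sin Y_l=0$. By (i), these two relations hold for $J_h$ too. Since $|s-\sin s|\leq s^2\leq5(1-\cos s)$ on $[-\pi,\pi]$, we obtain (ii).

For (iii), take expectations in $F(y+Y)\geq F(y)-K|Y|$, or in the subgradient inequality. Assertion (iv) follows from Taylor's formula and Bernstein's inequality $\|\partial_l\psi\|_\infty\leq D\|\psi\|_\infty$.
\end{proof}

In the sequel, $Z$ is the sum of two independent random vectors of $Q$ with density $\rho$. Its law is symmetric, and
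\begin{equation}\label{Z}
J^2F(y)=\tfrac12\E\big(F(y+Z)+F(y-Z)\big),\qquad\E|Z|^2\leq K(\dx)^2 .
\end{equation}

\section{The space-time max-plus finite element method}\label{method}

We always make the following assumption.
\begin{itemize}
\item[(H)] The maps $f$ and $\ell$ are Borel, bounded by $M_f$ and $M_\ell$, and Lipschitz continuous in $x$, uniformly in $u$, with constants $L_f$ and $L_\ell$. The map $\phi$ is bounded by $M_\phi$ and is $L_\phi$-Lipschitz continuous.
\end{itemize}
We treat two cases. In each of them we specify an exponent $\alpha$ and the set $X_0$ on which the error is measured.
\begin{itemize}
\item[(L)] The set $X$ is compact and convex, with nonempty interior. For some $R>0$ and all $t\in[0,T]$, the function $v^t$ is finite and $R$-Lipschitz continuous on $X$. We set $\alpha=1$ and $X_0=X$.
\item[(S)] We have $X=\R^n$. The maps $\phi$ and $\ell(\cdot,u)$ are semiconvex, and $f(\cdot,u)$ has a Lipschitz continuous derivative, with constants independent of $u$. We set $\alpha=2$, and $X_0$ is any compact set with nonempty interior.
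\end{itemize}
The Lipschitz condition in (L) is one of the assumptions of~\cite{AGL05}. It follows from (H) if $X$ is invariant under the dynamics.

Let $\delta=T/N$, where $N$ is a positive integer, and let
\[
\omega=\delta+(\dx)^\alpha .
\]
From now on, $K,K_0,K_1,\dots$ are positive constants which depend only on $n$, $T$, $X_0$ and the constants in the assumptions. They never depend on $m$, $r$ or $N$, and $K$ may change from line to line.

We choose the origin and the unit of length so that $\mathrm B(0,a)\subset X\subset\mathrm B(0,1)$ for some $a>0$ in case (L), and so that $X_0+\mathrm B(0,TM_f)\subset\mathrm B(0,1)$ in case (S). We fix a smooth $2$-Lipschitz function $\chi:\R^n\to[0,1]$, equal to $1$ on $\mathrm B(0,2)$ and to $0$ outside $\mathrm B(0,3)$. In case (S), we multiply $f$, $\ell$ and $\phi$ by $\chi$ and extend them periodically from $Q$. This preserves (H) and (S), with new constants, and does not change $v^T$ on $X_0$. We may therefore assume that the data are periodic in case (S). By Gronwall's lemma, $v^t$ is then $R$-Lipschitz continuous with $R=(L_\phi+TL_\ell)\exp(TL_f)$.

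The \new{finite elements} are
\[
w_i(x)=-\frac{|x-x_i|^2}{2c},\qquad1\leq i\leq p,
\]
where the \new{centers} $x_i$ are the points of $\dx\,\Z^n$ at distance at most $cR+\sqrt n\,\dx$ from $X_0$. The parameter $c\leq1$ is given in Section~\ref{smalltime}, so that $p\leq K(\dx)^{-n}$. In the same section we define a closed ball $\calb$ of velocities, a terminal reward $g(y)$, and instantaneous rewards $\ell_k(y,b)$, for $b\in\calb$ and $1\leq k\leq N$, all periodic in $y$. The role of the stiffness matrix is played by the max-plus linear operators
\[
B_k\psi(y)=\sup_{b\in\calb}\{\delta\ell_k(y,b)+\psi(y+\delta b)\}.
\]

We call the elements of $\calz_h$ \new{test functions}. A sequence $\psi=(\psi^0,\dots,\psi^N)$ of test functions is a \new{discrete supersolution} if
\begin{equation}\label{super}
\psi^0(\nu)\geq g(\nu),\qquad\psi^k(\nu)\geq B_k\psi^{k-1}(\nu),\qquad\text{for }\nu\in\caln,\ 1\leq k\leq N.
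\end{equation}
The ideal form of the method consists of the following steps.
\begin{enumerate}
\item Choose $N$, $m$ and $r$. In case (L), take $r\geq\log_2m$.
\item For $1\leq i\leq p$, compute
\begin{equation}\label{lambda}
\lambda_i=\inf\{J\psi^N(x_i)\mid\psi\text{ is a discrete supersolution}\}.
\end{equation}
\item Approximate $v^T$ by $v_h^T=W_h\lambda$.
\end{enumerate}

Problem~\eqref{lambda} is a convex program in $(N+1)q$ unknowns, which uses $g$ and $\ell_k$ only at the nodes. With a monotone interpolation of the nodal values, System~\eqref{super} would have a least solution, given by a recursion in time. Trigonometric interpolation is not monotone, which is why we keep the inequalities. Its advantage is that $\calz_h$ is invariant under all translations.

\section{Small time approximation of the semigroup on the coefficients}\label{smalltime}

The operators $B_k$ move points by translations only. We must therefore rewrite~\eqref{problem} as a problem in which every velocity is allowed at every point, without losing the regularity of the rewards.

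Let $\kappa=2+3L_f$. In case (L), we set $\sigma(t)=0$. In case (S), we fix $C\geq1$ such that $\phi$ is $\frac C2$-semiconvex and $\ell(\cdot,u)+\xi\cdot f(\cdot,u)$ is $C$-semiconvex for all $u\in U$ and $|\xi|\leq R$, and we set $\sigma(t)=C^{-1}\exp(-\kappa t)$. In both cases $\dot\sigma=-\kappa\sigma$. For $y\in X$, writing $\sigma$ for $\sigma(t)$, we define
\begin{align}
\Gamma_u(t,y,\xi)&=\ell(y-\sigma\xi,u)+\xi\cdot f(y-\sigma\xi,u)+\tfrac\kappa2\sigma|\xi|^2,\notag\\
\call(t,y,b)&=\min_{|\xi|\leq R}\big\{H(y-\sigma\xi,\xi)+\tfrac\kappa2\sigma|\xi|^2-b\cdot\xi\big\},\label{defL}\\
V(t,y)&=\min_{|\xi|\leq R}\big\{v^t(y-\sigma\xi)+\tfrac12\sigma|\xi|^2\big\}.\label{defV}
\end{align}
The function minimized in~\eqref{defL} is $\sup_u\Gamma_u-b\cdot\xi$. The ball $\calb$ is centered at $0$. Its radius is $M_f$ in case (L), and $M_f+L_\ell+(L_f+\kappa)R$ in case (S).

On $[0,T]\times X\times\calb$, the function $\call$ is bounded, Lipschitz continuous, and concave in $b$. The dynamic programming principle gives
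\begin{equation}\label{liptime}
|v^{t+s}(x)-v^t(x)|\leq(M_\ell+RM_f)s,
\end{equation}
so that $V$ is Lipschitz continuous too. In case (L), we have $V(t,\cdot)=v^t$, and~\eqref{defL} is a convex problem which does not depend on $t$. In case (S),
\begin{equation}\label{infconv}
V(t,y)=\min_{x\in\R^n}\Big\{v^t(x)+\frac{|x-y|^2}{2\sigma(t)}\Big\},
\end{equation}
because every minimizer in~\eqref{infconv} satisfies $|x-y|\leq\sigma(t)R$. So $V(t,y)$ is the coefficient of $v^t$ on a quadratic finite element centered at $y$. The next lemma is the reason for letting the curvature of this element increase with time.

\begin{lem}\label{l-convex}
Assume {\rm(S)}. Let $|\xi|\leq R$, let $x=y-\sigma\xi$, and let $\zeta$ be a subgradient of $\ell(\cdot,u)+\xi\cdot f(\cdot,u)$ at $x$. Then, for all $z,d\in\R^n$,
\begin{equation}\label{key}
\Gamma_u(t,y+z,\xi+d)\geq\Gamma_u(t,y,\xi)+\zeta\cdot z+\big(f(x,u)-\sigma\zeta+\kappa\sigma\xi\big)\cdot d-\frac{1+L_f}\sigma|z|^2 .
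\end{equation}
Moreover, \eqref{defL} is a convex problem, so is~\eqref{defV} for $t=0$, and the functions $\call(t,\cdot,b)$ and $V(0,\cdot)$ are $K$-semiconvex.
\end{lem}

\begin{proof}
Set $z'=z-\sigma d$. Since $C\leq1/\sigma$, the increment of $\Gamma_u$ is at least
\[
\zeta\cdot z'-\frac{|z'|^2}{2\sigma}+d\cdot f(x,u)-L_f|d||z'|+\kappa\sigma\xi\cdot d+\frac\kappa2\sigma|d|^2 .
\]
Inequality~\eqref{key} follows, because
\[
\frac{|z'|^2}{2\sigma}+L_f|d||z'|\leq\frac{1+L_f}{2\sigma}|z'|^2+\frac{L_f}2\sigma|d|^2\leq\frac{1+L_f}\sigma|z|^2+\frac\kappa2\sigma|d|^2 .
\]
By~\eqref{key}, the function $\Gamma_u+(1+L_f)|y|^2/\sigma$ has a supporting affine function at every point $(y,\xi)$ of $\R^n\times\mathrm B(0,R)$, so it is convex on this set. Convexity is preserved by the supremum over $u$ and by the partial minimization in $\xi$. This proves the assertions on $\call$. Those on $V(0,\cdot)$ follow from~\eqref{infconv} and from the convexity in $(x,y)$ of
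\[
\phi(x)+\tfrac C2|x-y|^2+\tfrac C2|y|^2=\phi(x)+\tfrac C4|x|^2+\tfrac C4|x-2y|^2 .\qedhere
\]
\end{proof}

The following two lemmas compare Problem~\eqref{problem} with the discrete time problem of Lagrangian $\call$. They hold in both cases.

\begin{lem}\label{l-upper}
If $\delta\leq t\leq T$, $b\in\calb$ and $y,y+\delta b\in X$, then
\[
V(t,y)\geq\delta\call(t,y,b)+V(t-\delta,y+\delta b)-K\delta^2 .
\]
\end{lem}

\begin{proof}
Let $(t,y)$ be an interior point of $[0,T]\times X$ at which $V$ is differentiable, and let $\xi=\nabla V(t,y)$. Then $|\xi|\leq R$, and $\xi$ attains the minimum in~\eqref{defV}. This is clear in case (L). In case (S), if $x$ attains the minimum in~\eqref{infconv}, then $v^t(x)+|x-\cdot|^2/(2\sigma)$ touches $V(t,\cdot)$ from above at $y$, whence $\xi=(y-x)/\sigma$.

Set $x=y-\sigma(t)\xi$. Starting from $x$, any constant control $u$ is admissible during a small time $s$. Using the dynamic programming principle, and then~\eqref{defV} at time $t-s$, we get
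\begin{align*}
V(t,y)-\tfrac12\sigma(t)|\xi|^2=v^t(x)&\geq s\ell(x,u)+v^{t-s}(x+sf(x,u))+o(s)\\
&\geq s\ell(x,u)+V\big(t-s,x+sf(x,u)+\sigma(t-s)\xi\big)\\
&\qquad-\tfrac12\sigma(t-s)|\xi|^2+o(s).
\end{align*}
The terms of order $s$ give $\partial_tV(t,y)\geq\Gamma_u(t,y,\xi)$. Taking the supremum over $u$, we deduce that
\[
\partial_tV(t,y)-b\cdot\nabla V(t,y)\geq\call(t,y,b).
\]
Now fix $t$ and $b$. By the theorems of Rademacher and Fubini, this inequality can be integrated along the segment $s\mapsto(t-s,y+sb)$, $0\leq s\leq\delta$, for almost every $y$ such that $y$ and $y+\delta b$ are interior to $X$. Since $\call$ is Lipschitz continuous, the lemma holds for these $y$. The general case follows by continuity, after contracting the segment towards the origin.
\end{proof}

A \new{path from $y$} consists of velocities $b_1,\dots,b_N\in\calb$ and of the points defined by $y_N=y$ and $y_{k-1}=y_k+\delta b_k$. The index counts the remaining steps.

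\begin{lem}\label{l-lower}
For every $x\in X_0$, there exist $\xi$ with $|\xi|\leq R$ and a path from $x+\sigma(T)\xi$, with all its points in $X$, such that
\[
V(0,y_0)+\delta\sum_{k=1}^N\call(k\delta,y_k,b_k)\geq v^T(x)+\tfrac12\sigma(T)|\xi|^2-K\delta .
\]
\end{lem}

\begin{proof}
Take a $\delta$-optimal trajectory from $x$, and parametrize it by the remaining time $t$. Thus $x(T)=x$, $\dot x=-f(x,u)$, and
\[
\phi(x(0))+\int_0^T\ell(x(t),u(t))\,dt\geq v^T(x)-\delta .
\]
In case (L), set $\xi(t)=\zeta(t)=0$. In case (S), let $\ell'(t)$ be a measurable selection of the subgradients of $\ell(\cdot,u(t))$ at $x(t)$, let $\xi(0)$ be a subgradient of $\phi$ at $x(0)$, and solve the adjoint equation
\[
\dot\xi(t)=\zeta(t):=\ell'(t)+\frac{\partial f}{\partial x}(x(t),u(t))^*\xi(t).
\]
Gronwall's lemma gives $|\xi(t)|\leq R$. In both cases, set $y(t)=x(t)+\sigma(t)\xi(t)$. Then $b(t):=-\dot y(t)=f(x,u)-\sigma\zeta+\kappa\sigma\xi$ belongs to $\calb$.

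The map $\xi'\mapsto\Gamma_{u(t)}(t,y(t),\xi')-b(t)\cdot\xi'$ is minimal at $\xi(t)$. Indeed, it is constant in case (L), and~\eqref{key} applies with $z=0$ in case (S). Hence, for almost every $t$,
\[
\call(t,y,b)\geq\ell(x,u)+\sigma\xi\cdot\zeta-\tfrac\kappa2\sigma|\xi|^2=\ell(x,u)+\frac d{dt}\big(\tfrac12\sigma|\xi|^2\big).
\]
Moreover $V(0,y(0))=\phi(x(0))+\frac12\sigma(0)|\xi(0)|^2$. In case (S), this follows from~\eqref{infconv} and the subgradient inequality for $\phi$. Therefore
\[
V(0,y(0))+\int_0^T\call(t,y(t),b(t))\,dt\geq v^T(x)+\tfrac12\sigma(T)|\xi(T)|^2-\delta .
\]
Let $y_k=y(k\delta)$, and let $b_k$ be the mean of $b$ over $[(k-1)\delta,k\delta]$. Since $\call$ is Lipschitz continuous and concave in $b$, its integral over this interval is at most $\delta\call(k\delta,y_k,b_k)+K\delta^2$. Summing over $k$ proves the lemma, with $\xi=\xi(T)$.
\end{proof}

We can now complete the definition of the method. We also introduce auxiliary rewards $\ell_k^+$. In case (S), we set
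\[
c=\sigma(T),\qquad g=V(0,\cdot),\qquad\ell_k=\ell_k^+=\call(k\delta,\cdot,\cdot).
\]
In case (L), let $P$ be the Euclidean projection on $X$, and let
\[
c=\dx,\qquad\theta=11\sqrt n\,\dx,\qquad M_0=M_\ell+2(R+M_\phi+TM_\ell)M_f .
\]
Note that $|\call|\leq M_0$. For $y\in Q$, we set
\[
g(y)=\chi(y)\phi(Py),\qquad
\ell_k(y,b)=\begin{cases}\call(k\delta,Py,b)&\text{if }|y-Py|\leq\theta,\\-M_0&\text{otherwise.}\end{cases}
\]
We define $\ell_k^+$ like $\ell_k$, with $2\theta$ in place of $\theta$, and we extend these functions periodically. In both cases, $g$, $\ell_k$ and $\ell_k^+$ are Borel and bounded by $K$, and $\ell_k(y,\cdot)$ is continuous and concave.

The operators $J$ and $J_h$ act on the first variable of the rewards. We set
\begin{equation}\label{under}
\ul_i=\sup\Big\{J_hg(y_0)+\delta\sum_{k=1}^NJ_h\ell_k(y_k,b_k)\Big\},
\end{equation}
where the supremum is over the paths from $x_i$. The following proposition contains all that we shall need about the control problem.

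\begin{prop}\label{p-reduction}
Assume {\rm(S)}, or assume {\rm(L)} and $r\geq\log_2m$. There is a constant $K_0$ such that, for $\delta,\dx\leq1/K_0$, there exist continuous periodic functions $\Lambda^0,\dots,\Lambda^N$ for which the following inequalities hold, for all $y,z\in\R^n$, $b\in\calb$, $k$ and $i$:
\begin{gather}
Jg\geq g-K_0\omega,\qquad J\ell_k^+\geq\ell_k-K_0\omega,\label{P1}\\
\Lambda^0\geq g,\qquad\Lambda^k(y)\geq\delta\ell_k^+(y,b)+\Lambda^{k-1}(y+\delta b),\label{P2}\\
\tfrac12\big(\Lambda^N(x_i+z)+\Lambda^N(x_i-z)\big)\leq w_i\lres v^T+K_0(\omega+|z|^\alpha),\label{P3}\\
W_h\ul\geq v^T-K_0\omega\quad\text{on }X_0.\label{P4}
\end{gather}
\end{prop}

\begin{proof}
\emph{Case} (S). Inequalities~\eqref{P1} follow from Lemmas~\ref{l-kernel}(iii) and~\ref{l-convex}. By Lemma~\ref{l-upper}, the functions $\Lambda^k=V(k\delta,\cdot)+Kk\delta^2$ satisfy~\eqref{P2}. By~\eqref{infconv}, the function $-V(T,\cdot)$ is $\frac1c$-semiconvex and $V(T,x_i)\leq w_i\lres v^T$. This gives~\eqref{P3}.

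For $x\in X_0$, take the path of Lemma~\ref{l-lower}, translate it so that it starts from $y$, and set
\[
\Theta(y)=-\frac{|x-y|^2}{2c}+g(y_0+y-y_N)+\delta\sum_{k=1}^N\ell_k(y_k+y-y_N,b_k).
\]
Then $\Theta(y_N)\geq v^T(x)-K\delta$, and $\Theta$ is $K$-semiconvex by Lemma~\ref{l-convex}. The point $y_N$ is a convex combination of the vertices of a cell of $\dx\,\Z^n$, and these vertices are centers since $|y_N-x|\leq cR$. Hence one of them satisfies $\Theta(x_i)\geq\Theta(y_N)-K(\dx)^2$. By Lemma~\ref{l-kernel}(iii), we have $w_i(x)+\ul_i\geq\Theta(x_i)-K(\dx)^2$. This proves~\eqref{P4}.

\emph{Case} (L). Here $\tau\leq n\dx$. We take the steps small enough for $\gamma:=(2\theta+M_f\delta)/a$ to be at most $1$. By convexity,
\begin{equation}\label{dilate}
X+\mathrm B(0,2\theta+M_f\delta)\subset(1+\gamma)X\subset\mathrm B(0,2).
\end{equation}

The first inequality of~\eqref{P1} holds because $g$ is Lipschitz continuous. The second is trivial at the points $y\in Q$ with $|y-Py|>\theta$, since $\ell_k^+\geq-M_0$. At the other points of $Q$, if $\|z\|_\infty\leq10\dx$, then $y+z$ is within $2\theta$ of $X$, and so $\ell_k^+(y+z,b)\geq\ell_k(y,b)-K\dx$. The remaining $z$ have weight at most $\tau$, which proves~\eqref{P1}.

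Let $\Lambda(t,\cdot)$ be the periodic function equal to $\chi(y)\,v^t(P(y/(1+\gamma)))$ on $Q$. By~\eqref{liptime} and the choice of $M_0$, we always have
\[
\Lambda(t,y)\geq-M_0\delta+\Lambda(t-\delta,y+\delta b).
\]
If $|y-Py|\leq2\theta$, then~\eqref{dilate} allows us to apply Lemma~\ref{l-upper} to the point $y/(1+\gamma)$ and the velocity $b/(1+\gamma)$. These are within $K\gamma$ of $Py$ and $b$ respectively, and $\gamma\leq K\omega$. Hence
\[
\Lambda(t,y)\geq\delta\call(t,Py,b)+\Lambda(t-\delta,y+\delta b)-K\delta\omega .
\]
Since also $\Lambda(0,\cdot)\geq g-K\gamma$, the functions $\Lambda^k=\Lambda(k\delta,\cdot)+K(1+k\delta)\omega$ satisfy~\eqref{P2}.

The centers are within $K\dx$ of $X$, so $\Lambda^N(x_i\pm z)\leq v^T(Px_i)+K(\omega+|z|)$. For $x\in X$, we have $|x-Px_i|\leq|x-x_i|$, and so
\[
v^T(x)-w_i(x)\geq v^T(Px_i)-R|x-x_i|+\frac{|x-x_i|^2}{2\dx}\geq v^T(Px_i)-\tfrac12R^2\dx .
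\]
This gives~\eqref{P3}.

Finally, for $x\in X$, take the path of Lemma~\ref{l-lower} and a center $x_i$ with $|x_i-x|\leq\sqrt n\,\dx$. The points $y_k'=y_k+x_i-x$ form a path from $x_i$. A node $\nu$ with $\|\nu-y_k'\|_\infty\leq10\dx$ is within $\theta$ of $y_k\in X$. By Lemma~\ref{l-kernel}(ii) and (iii),
\[
J_h\ell_k(y_k',b_k)\geq\call(k\delta,y_k,b_k)-K\dx,\qquad J_hg(y_0')\geq\phi(y_0)-K\dx .
\]
Since $w_i(x)\geq-n\dx/2$, we obtain~\eqref{P4}.
\end{proof}

\section{Error analysis}\label{error}

The next lemma replaces the summation of the projection errors in~\cite{AGL05}. Smoothing commutes with translations. At each step it therefore perturbs only the reward $\delta\ell_k$, and the perturbation carries a factor $\delta$.

\begin{lem}\label{l-sandwich}
Under the assumptions of Proposition~\ref{p-reduction}, the coefficients~\eqref{lambda} satisfy
\[
\ul_i\leq\lambda_i\leq w_i\lres v^T+K\omega .
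\]
\end{lem}

\begin{proof}
Let $\psi$ be a discrete supersolution and let $b\in\calb$. The function $\psi^k-\psi^{k-1}(\cdot+\delta b)$ belongs to $\calz_h$, and it is at least $\delta\ell_k(\cdot,b)$ at the nodes. We apply $J_h$, which depends monotonically on the nodal values and coincides with $J$ on $\calz_h$. This gives, at every $y\in\R^n$,
\[
J\psi^k(y)\geq\delta J_h\ell_k(y,b)+J\psi^{k-1}(y+\delta b).
\]
Similarly $J\psi^0\geq J_hg$. Summing along a path from $x_i$, we get $J\psi^N(x_i)\geq\ul_i$, which is the lower bound.

For the upper bound, we apply $J$ to~\eqref{P2} and use~\eqref{P1}:
\[
J\Lambda^0\geq g-K_0\omega,\qquad J\Lambda^k(y)\geq\delta\ell_k(y,b)+J\Lambda^{k-1}(y+\delta b)-K_0\delta\omega .
\]
Thus $\psi^k=J\Lambda^k+K_0(1+k\delta)\omega$ is a discrete supersolution. By~\eqref{Z} and~\eqref{P3},
\[
\lambda_i\leq J^2\Lambda^N(x_i)+K_0(1+T)\omega\leq w_i\lres v^T+K\omega .\qedhere
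\]
\end{proof}

\begin{thm}\label{th-main}
Make Assumption {\rm(H)}, and let $v_h^T$ be the approximation given by the space-time max-plus finite element method. There is a constant $K$ such that the following holds for all $\delta,\dx\leq1/K$.
\begin{enumerate}
\item[(i)] Under Assumption {\rm(L)}, for every $r\geq\max(2,\log_2(1/\dx))$,
\[
\sup_X|v_h^T-v^T|\leq K(\delta+\dx).
\]
\item[(ii)] Under Assumption {\rm(S)}, for every $r\geq2$,
\[
\sup_{X_0}|v_h^T-v^T|\leq K\big(\delta+(\dx)^2\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Lemma~\ref{l-sandwich}, together with~\eqref{P4} and~\eqref{resid}, gives
\[
v^T-K_0\omega\leq W_h\ul\leq W_h\lambda\leq v^T+K\omega\quad\text{on }X_0.\qedhere
\]
\end{proof}

\begin{rem}
In case (S) with $r=2$, both $p$ and $q$ are of order $(\dx)^{-n}$, and the Hessian of the finite elements is fixed. In case (L), the smallest admissible $q$ exceeds $p$ by a factor of order $\log^n(1/\dx)$, which serves to control the tails of $\rho$ beyond the boundary of $X$. In this case the curvature of the finite elements must tend to infinity, since $v^T$ need not be semiconvex.
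\end{rem}

As $p\leq K(\dx)^{-n}$, the next result shows that the powers of $\dx$ in Theorem~\ref{th-main} are optimal. It is an elementary worst case counterpart, for finite elements of any shape, of the lower bound of~\cite{GMQ}. Let $\mathcal F_\alpha$ be the class of problems in which $f=0$, $\ell=0$, and $\phi$ is smooth, with all its derivatives of order at most $\alpha$ bounded by $1$. These problems satisfy the assumptions of the corresponding case with common constants, and $v^T=\phi$.

\begin{prop}\label{p-width}
For any functions $w_1,\dots,w_p:X_0\to\R\cup\{-\infty\}$, there is a problem in $\mathcal F_\alpha$ such that $\sup_{X_0}|W_h\lambda-v^T|\geq p^{-\alpha/n}/K$ for all $\lambda$.
\end{prop}

\begin{proof}
For every integer $j_0\geq1$, the set $X_0$ contains $j_0$ disjoint closed balls of radius $j_0^{-1/n}/K$. Let $a_j$ be their centers. Rescaling a fixed bump function, we obtain terminal rewards $\phi_j\geq0$ of problems in $\mathcal F_\alpha$, supported in these balls, with $\phi_j(a_j)=\varepsilon_0:=j_0^{-\alpha/n}/K$.

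Take $j_0=p+1$, and suppose that every $\phi_j$ is at distance less than $\varepsilon_0/2$ from some $W_h\lambda$. If $i(j)$ attains the maximum in $W_h\lambda(a_j)$, then $w_{i(j)}(a_j)>w_{i(j)}(a_l)$ for all $l\neq j$. So $j\mapsto i(j)$ is injective, which is impossible.
\end{proof}

\section{Complexity results}\label{cost}

Solving the $p$ programs~\eqref{lambda} separately would cost at least $pq$ operations. We now compute coefficients which satisfy the bounds of Lemma~\ref{l-sandwich} up to $K\omega$, at a cost of $q$ times a power of $m$ independent of $n$, up to logarithmic factors. We minimize the mean of the objective functions over a set of centers. This controls the error only on average, so we use random paths to certify individual coefficients, and we start again with the others.

We count one unit for an arithmetic operation on real numbers, a comparison, an integer part, an elementary function, or a uniform random number. We also count one unit for a \new{local problem}: the evaluation of $g$ or $\ell_k^+$ at a point, or the computation of the value and the maximizer of
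\[
H_k(y,\zeta)=\max_{b\in\calb}\big\{\ell_k(y,b)+b\cdot\zeta-\tfrac\omega2|b|^2\big\}.
\]
Given $H$, $\phi$ and $X$, these are convex or convex-concave problems in at most $2n$ variables, by Section~\ref{smalltime}. A similar model is used in~\cite{AGLiu}. The constants in the assumptions are supposed to be known, so that the constants $K_0$ and $K_1$ are available to the algorithm.

Throughout this section, $m$ is large enough for Proposition~\ref{p-reduction} to apply, and
\[
r=\lceil7\log_2m\rceil,\qquad N=\lceil TD^2m^\alpha\rceil,\qquad\eta=\frac\omega{(N+1)\log q}.
\]
Since $r^24^{-r}\leq2^{1-r}\leq2m^{-7}$, we have
\begin{equation}\label{param}
\delta D^2\leq m^{-\alpha}\leq\omega\leq2m^{-\alpha},\qquad N\tau\leq K\omega .
\end{equation}

\subsection{Upper estimates of the coefficients}
Fix a constant $M\geq\sup|g|+T\max_k\sup|\ell_k^+|$. Let $\calc$ be the cube of sequences $\psi\in\calz_h^{N+1}$ whose nodal values lie in $[-M,M]$. For $\nu\in\caln$, consider the linearized residuals of~\eqref{super},
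\begin{align*}
e_0(\psi,\nu)&=g(\nu)-\psi^0(\nu),\\
e_k(\psi,\nu)&=\psi^{k-1}(\nu)+\delta H_k(\nu,\nabla\psi^{k-1}(\nu))-\psi^k(\nu),\qquad1\leq k\leq N.
\end{align*}
For a nonempty set $I\subset\{1,\dots,p\}$, we define
\begin{gather*}
s_k(\psi)=\eta\log\sum_{\nu\in\caln}\exp\big(e_k(\psi,\nu)/\eta\big),\\
\Phi_i(\psi)=J\psi^N(x_i)+\sum_{k=0}^Ns_k(\psi),\qquad\Phi_I=\frac1{|I|}\sum_{i\in I}\Phi_i .
\end{gather*}

\begin{lem}\label{l-Phi}
For all $\psi\in\calc$ and all $i$, we have $\Phi_i(\psi)\geq\ul_i-K\omega$.
\end{lem}

\begin{proof}
We have $e_k(\psi,\nu)\leq s_k(\psi)$ at every node. Bounding $H_k$ from below by means of a fixed $b\in\calb$ and applying $J_h$, we get, for all $y$,
\[
J\psi^k(y)+s_k(\psi)\geq\delta J_h\ell_k(y,b)+J\psi^{k-1}(y)+\delta b\cdot\nabla J\psi^{k-1}(y)-K\delta\omega .
\]
Now $|J\psi^{k-1}|=|J_h\psi^{k-1}|\leq M$. By Lemma~\ref{l-kernel}(iv) and~\eqref{param}, the right hand side is therefore at least $\delta J_h\ell_k(y,b)+J\psi^{k-1}(y+\delta b)-K\delta\omega$. Also $J\psi^0+s_0(\psi)\geq J_hg$. It remains to sum along a path from $x_i$.
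\end{proof}

We use the following result on the Frank-Wolfe algorithm~\cite[Theorem~2]{Jaggi}. Let $\Phi$ be convex and continuously differentiable on a compact convex set $\calc$, and suppose that
\[
\Phi(\psi+t(\tilde\psi-\psi))\leq\Phi(\psi)+t\,\Phi'(\psi)(\tilde\psi-\psi)+At^2/2
\]
for all $\psi,\tilde\psi\in\calc$ and $t\in[0,1]$. Then, for every $j\geq2$, one of the first $j$ iterates $\psi$ satisfies $\max_{\tilde\psi\in\calc}\Phi'(\psi)(\psi-\tilde\psi)\leq7A/(j+2)$. Each iteration computes $\Phi'(\psi)$, minimizes this linear form over $\calc$, and forms a convex combination.

\begin{lem}\label{l-FW}
One can compute a sequence $\psi\in\calc$ such that
\begin{equation}\label{gap}
\Phi_I'(\psi)(\psi-\tilde\psi)\leq\omega\qquad\text{for all }\tilde\psi\in\calc,
\end{equation}
together with all the numbers $\Phi_i(\psi)$, at cost at most $K\omega^{-2}N^3q\log^2q$.
\end{lem}

\begin{proof}
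Since $\ell_k$ is concave in $b$, the function $H_k(\nu,\cdot)$ is convex and differentiable. Its gradient is the maximizer $b$, and is $\frac1\omega$-Lipschitz continuous. So $\Phi_I$ is convex and continuously differentiable.

Let $d$ be the difference of two elements of $\calc$. On a coordinate line through a node, $d^k$ is a trigonometric polynomial of degree at most $D$, bounded by $2M$ at $2D+1$ equally spaced points. The discrete Parseval identity and the Cauchy-Schwarz inequality give $|\nabla d^k(\nu)|\leq KD^{3/2}$. Hence
\[
e_k(\psi+td,\nu)\leq e_k(\psi,\nu)+ta_\nu+Kt^2\delta D^3/\omega,
\]
where the directional derivative $a_\nu$ satisfies $|a_\nu|\leq4M+K\delta D^{3/2}\leq K$. By~\eqref{param}, we have $\delta D^3/\omega\leq D\leq K/\eta$.

The map $(e_\nu)\mapsto\eta\log\sum_\nu\exp(e_\nu/\eta)$ is monotone and commutes with the addition of constants. Its second derivative in a direction $(a_\nu)$ is at most $\max_\nu a_\nu^2/\eta$. Summing over $k$, we see that we can take $A=KN/\eta$. Thus~\eqref{gap} is reached within $K\omega^{-2}N^2\log q$ iterations.

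The gradient of a test function at the nodes, and the transposed operation, are computed by the fast Fourier transform at cost $Kq\log q$. The map $\psi^N\mapsto(J_h\psi^N(x_i))_i$ and its transpose are computed one coordinate at a time, since $\rho$ is a product, at cost $KDq\log q\leq KNq\log q$. A linear form is minimized over $\calc$ by reading the signs of its coefficients, which also tests~\eqref{gap}. With its $Nq$ local problems, an iteration therefore costs at most $KNq\log q$.
\end{proof}

\subsection{Lower estimates from random paths}
Let $\psi\in\calc$ satisfy~\eqref{gap}. Let $\beta_k(\nu)$ be the maximizer in $H_k(\nu,\nabla\psi^{k-1}(\nu))$, and let
\[
\mu_k(\nu)=\exp\big((e_k(\psi,\nu)-s_k(\psi))/\eta\big).
\]
Each $\mu_k$ is a probability vector on $\caln$ with positive entries. Let $\tilde\rho$ be the periodic function which, on $Q$, equals $\rho(z)$ if $\|z\|_\infty\leq10\dx$ and $0$ otherwise.

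We build a random path from a point $y$ as follows. At the point $y_k$, we draw a node $\nu$ with probability proportional to $\mu_k(\nu)\tilde\rho(y_k-\nu)$, and we take $b_k=\beta_k(\nu)$. These weights do not all vanish, since the node nearest to $y_k$ modulo $2\pi\Z^n$ has a positive weight. The reward of the path is
\[
\Sigma(y)=g(y_0)+\delta\sum_{k=1}^N\ell_k^+(y_k,b_k).
\]
For $i\in I$, we draw a copy of the vector $Z$ of~\eqref{Z}, then two random paths, and we set
\begin{equation}\label{hat}
\hat\lambda_i=\tfrac12\big(\Sigma(x_i+Z)+\Sigma(x_i-Z)\big)-K_0(\omega+|Z|^\alpha).
\end{equation}

\begin{lem}\label{l-paths}
For every outcome, $\hat\lambda_i\leq w_i\lres v^T$. Moreover, there is a constant $K_1$ such that
\begin{equation}\label{mean}
\frac1{|I|}\sum_{i\in I}\E\big(\Phi_i(\psi)-\hat\lambda_i\big)\leq K_1\omega .
\end{equation}
\end{lem}

\begin{proof}
By~\eqref{P2}, we have $\Sigma(y)\leq\Lambda^N(y)$. The first assertion then follows from~\eqref{P3}.

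Define affine functions of $\tilde\psi\in\calc$ by
\begin{align*}
A_0(\tilde\psi)&=\sum_\nu\mu_0(\nu)\big[g(\nu)-\tilde\psi^0(\nu)\big],\\
A_k(\tilde\psi)&=\sum_\nu\mu_k(\nu)\big[\delta\ell_k(\nu,\beta_k(\nu))+\tilde\psi^{k-1}(\nu)+\delta\beta_k(\nu)\cdot\nabla\tilde\psi^{k-1}(\nu)-\tilde\psi^k(\nu)\big].
\end{align*}
The linear part of $A_k$ is $s_k'(\psi)$. Since the entropy of $\mu_k$ is at most $\log q$,
\[
s_k(\psi)=\sum_\nu\mu_k(\nu)\big(e_k(\psi,\nu)-\eta\log\mu_k(\nu)\big)\leq A_k(\psi)+\frac\omega{N+1}.
\]
Together with~\eqref{gap}, this gives, for all $\tilde\psi\in\calc$,
\begin{equation}\label{dual}
\Phi_I(\psi)\leq\frac1{|I|}\sum_{i\in I}J\tilde\psi^N(x_i)+\sum_{k=0}^NA_k(\tilde\psi)+2\omega .
\end{equation}

Let $F^k(y)$ be the expectation of $g(y_0)+\delta\sum_{j\leq k}\ell_j^+(y_j,b_j)$ when the random path is started from $y_k=y$. Then $F^0=g$, $F^N=\E\Sigma$, and the $F^k$ are periodic Borel functions bounded by $M$. We can therefore take $\tilde\psi^k=JF^k$ in~\eqref{dual}. By~\eqref{P1}, we have $A_0(\tilde\psi)\leq K_0\omega$. For $k\geq1$, conditioning on the first node drawn gives, for all $y$,
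\[
\sum_\nu\mu_k(\nu)\tilde\rho(y-\nu)\big[\delta\ell_k^+(y,\beta_k(\nu))+F^{k-1}(y+\delta\beta_k(\nu))-F^k(y)\big]=0 .
\]
We integrate over $y\in Q$ and replace $\tilde\rho$ by $\rho$. The bracket is bounded by $2M$, and $\int_Q(\rho-\tilde\rho)\leq\tau$, so
\[
\sum_\nu\mu_k(\nu)\big[\delta J\ell_k^+(\nu,\beta_k(\nu))+\tilde\psi^{k-1}(\nu+\delta\beta_k(\nu))-\tilde\psi^k(\nu)\big]\leq2M\tau .
\]
Using~\eqref{P1}, Lemma~\ref{l-kernel}(iv) and~\eqref{param}, we deduce that $A_k(\tilde\psi)\leq2M\tau+K\delta\omega$. Since $N\tau\leq K\omega$, Inequality~\eqref{dual} becomes
\[
\Phi_I(\psi)\leq\frac1{|I|}\sum_{i\in I}J^2F^N(x_i)+K\omega .
\]
Finally, $\E\hat\lambda_i\geq J^2F^N(x_i)-K\omega$ by~\eqref{Z}. This proves~\eqref{mean}.
\end{proof}

\subsection{The effective method}
We start from $I=\{1,\dots,p\}$, and we repeat the following round, with fresh random numbers, until $I$ is empty.
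\begin{enumerate}
\item Compute $\psi\in\calc$ satisfying~\eqref{gap}.
\item For every $i\in I$, draw $\hat\lambda_i$ by~\eqref{hat}.
\item For every $i\in I$ such that $\Phi_i(\psi)-\hat\lambda_i\leq2K_1\omega$, set $\lambda_i=\hat\lambda_i$ and remove $i$ from $I$.
\end{enumerate}
The output is $\hat v_h^T=W_h\lambda$.

\begin{thm}\label{th-cost}
Make Assumption {\rm(H)}, and either {\rm(L)} or {\rm(S)}. For $0<\varepsilon\leq1/2$, take $m=\lceil K\varepsilon^{-1/\alpha}\rceil$ with $K$ large enough. The effective method stops almost surely. Whenever it stops, its output is a max-plus combination of $O(\varepsilon^{-n/\alpha})$ quadratic finite elements such that
\[
v^T-\varepsilon\leq\hat v_h^T\leq v^T\quad\text{on }X_0 .
\]
When local problems have unit cost, its expected cost is
\begin{align*}
&O\big(\varepsilon^{-n-12}\log^{n+9}(1/\varepsilon)\big)&&\text{in case {\rm(L)}},\\
&O\big(\varepsilon^{-n/2-9}\log^{n+9}(1/\varepsilon)\big)&&\text{in case {\rm(S)}}.
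\end{align*}
\end{thm}

\begin{proof}
By Lemmas~\ref{l-Phi} and~\ref{l-paths}, every accepted coefficient satisfies $\ul_i-K\omega\leq\lambda_i\leq w_i\lres v^T$. By~\eqref{P4} and~\eqref{resid}, we get $v^T-K\omega\leq\hat v_h^T\leq v^T$. The error bound follows, since $\omega\leq2m^{-\alpha}$.

Consider one round, conditionally on the previous ones, and let $\varpi$ be the expected proportion of $I$ which is removed. Since $\ul_i\geq-K$ and $\hat\lambda_i\leq M$, Lemma~\ref{l-Phi} shows that $\Phi_i(\psi)-\hat\lambda_i\geq-K_2$ for some constant $K_2$. Then~\eqref{mean} gives
\[
K_1\omega\geq-K_2\varpi+2K_1\omega(1-\varpi),
\]
whence $\varpi\geq K_1\omega/(K_2+2K_1\omega)\geq\omega/K$. After $j$ rounds, the expected size of $I$ is thus at most $p(1-\omega/K)^j$. The expected number of rounds is at most
\[
\sum_{j\geq0}\min\big(1,p(1-\omega/K)^j\big)\leq K\omega^{-1}\log m .
\]

In Step (2), we draw at most $2p$ paths of $N$ steps, and each step involves at most $Kr^n$ nodes. This costs at most $KpNr^{n+1}\leq KNqr$. The density $\rho_1$ is nonnegative, of mean $1$ and of degree at most $D$, so its maximum $\rho_1(0)$ is at most $2D+1$. It can therefore be sampled by rejection from the uniform law, with at most $2D+1$ trials on average. The expected cost of a round is thus dominated by the bound of Lemma~\ref{l-FW}.

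Since $N\leq Kr^2m^{2+\alpha}$ and $q\leq K(rm)^n$, the total expected cost is at most
\[
K\omega^{-3}N^3q\log^3m\leq Km^{n+6+6\alpha}\log^{n+9}m .
\]
It remains to substitute the value of $m$.
\end{proof}

The standard adversary argument shows that only the additive constants in these exponents can be improved.

\begin{prop}\label{p-query}
Consider a randomized algorithm which accesses the terminal reward only through local problems and pointwise evaluations of $\phi$ and of its derivatives. Suppose that, for every problem in $\mathcal F_\alpha$, it returns with probability at least $2/3$ a function within $\varepsilon$ of $v^T$ on $X_0$. If $\varepsilon$ is small enough, its expected cost is at least $\varepsilon^{-n/\alpha}/K$ for some problem in $\mathcal F_\alpha$.
\end{prop}

\begin{proof}
Take the bumps $\phi_1,\dots,\phi_{j_0}$ of the proof of Proposition~\ref{p-width}, with $j_0\geq\varepsilon^{-n/\alpha}/K$ and $\varepsilon_0>2\varepsilon$. Among the local problems, only the evaluation of $g$ depends on $\phi$. For these bumps, $g=\chi\cdot(\phi_j\circ P)$ in case (L), and $0\leq g\leq\phi_j$ after periodization in case (S). So each query distinguishes $\phi_j$ from $0$ for at most one $j$.

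Run the algorithm on $0$ and on $\phi_j$ with the same random numbers. Both outputs are correct with probability at least $1/3$, and they are then different. In that event, the run on $0$ makes a query which distinguishes $\phi_j$ from $0$. Summing over $j$, we see that the run on $0$ makes at least $j_0/3$ queries on average.
\end{proof}

\end{document}
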